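# Limits of causal discovery in variances when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal scale-mixture model of Chen, Zhang and Chan, the log-scales of $m$ series follow a non-Gaussian Structural Vector AutoRegressive (SVAR) model and are observed through white noise. Their identifiability theorem allows non-Gaussian noise, whereas their algorithm is derived for Gaussian noise. We determine how many observations this difference costs.

Assume a fixed lag order, geometric stability, bounded coefficient sums and sub-exponential tails. Let $\beta$, $\kappa$ and $\delta$ be lower bounds on the sizes of the contemporaneous edges, the fourth cumulants of the innovations, and each innovation's strongest lagged effect. If the fourth cumulants of the noise are at most a small constant times $\kappa\beta$, the minimax sample size for the causal ordering is of order $\log m/(\kappa\beta)^2$. Once they may reach $\kappa\beta$, it is of order $\log m/(\kappa\beta\delta)^2$, and it grows no further. A polynomial-time algorithm attains both rates.

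We also construct a family with dense, well-conditioned lag matrices in which orienting one edge takes $O(1)$ observations under Gaussian noise and $\Theta(\sqrt m)$ under general noise with bounded eighth moments.

## 1 Introduction

Financial and neural time series often influence one another through their volatilities. Chen, Zhang and Chan [3] model this by writing the observation as $z_t=u_t\odot\sigma_t$, where $\log\sigma_t$ follows an SVAR with non-Gaussian innovations. The quantity $\eta_t=\log|u_t|$ then acts as additive noise, and its components may be dependent.

Their theory and their algorithm treat this noise differently. The identifiability theorem allows non-Gaussian $\eta_t$ and relies on a lag matrix of full rank. The algorithm relies on Gaussian $\eta_t$, although simulations suggest that it tolerates mild departures. The distinction matters, since even a Gaussian $u_t$ gives a non-Gaussian $\eta_t$. One might hope for an algorithm with the generality of the theorem and the sample size of the Gaussian case.

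We show that no such algorithm exists, and we make two contributions. First, for stable models with bounded coefficient sums and sub-exponential tails, we obtain matching lower and upper bounds on the sample size. They locate, up to a constant factor, the size of the noise's fourth cumulants at which the problem becomes harder. The algorithm behind the upper bound needs no Gaussian noise, no common sign of the kurtoses and no rank condition. Second, we show by example that with a dense lag matrix the loss can be a factor $\sqrt m$, even when that matrix is well conditioned.

## 2 Related work

The identifiability result of [3] adapts that of Zhang and Hyvärinen [13] for non-Gaussian state-space models. The algorithm of [3] first estimates the reduced-form lag matrices from autocovariances. It then applies a method for Gaussian confounders [2] to the residuals. No sample size bounds are given.

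For independent, directly observed samples from a Linear Non-Gaussian Acyclic Model (LiNGAM), Wang and Drton [12] prove high-dimensional consistency. Oh, Han and Park [8] obtain the optimal dependence on dimension and sparsity. Sokol et al. [10] study the loss of identifiability near Gaussian sources. The factors $\log m$ and $(\kappa\beta)^{-2}$ are to be expected from this literature. Our concern is the further cost of the unknown noise distribution.

Dalle and De Castro [4] give minimax bounds for the transition matrix of a Gaussian autoregression in Gaussian noise, where there is no contemporaneous direction to learn. Gassiat et al. [5] show that temporal dependence can identify a hidden signal under unknown noise, and prove consistency. The closest work in spirit is that of Abraham et al. [1], who quantify how learning a two-state hidden Markov model deteriorates near independence. None of these results covers the causal ordering of a latent SVAR.

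Several of our tools are borrowed. Time-delayed fourth cumulants were used for source separation by Georgiev and Cichocki [6], and selecting variables one at a time follows DirectLiNGAM [9]. The median of means, the $\chi^2$ method for mixtures and the conditioning of a random rotation on its past actions are standard.

## 3 Sample complexity of the causal scale-mixture model

With $x_t=\log|z_t|$ and $y_t=\log\sigma_t$ in $\mathbb R^m$, $m\ge2$, the model is

$$x_t=y_t+\eta_t,\qquad y_t=A_0y_t+\sum_{\tau=1}^LB_\tau y_{t-\tau}+\epsilon_t. \tag{1}$$

The sequences $(\epsilon_t)$ and $(\eta_t)$ are centered, i.i.d. and independent of each other. The components of $\epsilon_t$ are independent, with fourth cumulants $\kappa_j$. Their variances need not be equal, as in footnote 1 of [3]. The matrix $A_0$ is acyclic. We use the stationary solution

$$y_t=\sum_{k\ge0}\Psi_k\epsilon_{t-k},\qquad \Psi_0=A=(I-A_0)^{-1}.$$

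For a class of models, let $n^*$ be the least $n$ for which some procedure, given $z_1,\dots,z_n$, returns a causal ordering of $A_0$ with probability at least $3/4$ under every model in the class.

Fix $L$ and $K\ge10L$. Let $0<\kappa\le1/12$, $0<\beta,\delta\le1/2$ and $0\le\nu\le\infty$. Writing $\|\cdot\|_\infty$ for the largest absolute row sum, we consider the following assumptions.

- $\mathcal B_1$: We have $\|I-A_0\|_\infty+\sum_\tau\|B_\tau\|_\infty\le K$, $\|(I-A_0)^T\|_\infty\le K$ and $\|\Psi_k\|_\infty\le Ke^{-k/K}$. Every component $\xi$ of $\epsilon_t$ or $\eta_t$ satisfies $\mathbb Ee^{|\xi|/K}\le2$.
- $\mathcal B_2$: Nonzero entries of $A_0$ have absolute value at least $\beta$, and $|\kappa_j|\ge\kappa$ for all $j$.
- $\mathcal B_3$: For every $j$ there are $i$ and $1\le k\le L$ with $|[\Psi_k]_{ij}|\ge\delta$.
- $\mathcal B_4$: All joint fourth cumulants of $\eta_t$ have absolute value at most $\nu$.

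Gaussian noise has $\nu=0$, and $\nu=\infty$ removes $\mathcal B_4$. The full-rank assumption of [3] implies $\mathcal B_3$ for any $\delta\le1/(K\|B_L^{-1}\|_\infty)$. This follows from $B_LA=(I-A_0)\Psi_L-\sum_{\tau<L}B_\tau\Psi_{L-\tau}$ and $A_{jj}=1$.

The constants $c,C>0$, and those hidden in $\asymp$, depend only on $K$ and $L$. In Theorem 3.2 and its proof they are absolute.

**Theorem 3.1** *For the class of models (1) satisfying $\mathcal B_1$–$\mathcal B_4$:*

*(a) if $\nu\le\kappa\beta/(40K^6)$, then $n^*\asymp\dfrac{\log m}{\kappa^2\beta^2}$;*

*(b) if $\nu\ge\kappa\beta$, then $n^*\asymp\dfrac{\log m}{\kappa^2\beta^2\delta^2}$.*

*The upper bounds are attained by a polynomial-time algorithm that is given the class parameters and recovers the whole graph of $A_0$. The lower bounds hold even if $B_L$ has full rank, all $\kappa_j$ are positive and all innovation variances lie in $[3/4,1]$.*

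Assumption $\mathcal B_3$ concerns single entries of the impulse response. The next theorem shows that, for dense lag matrices, bounds on singular values cannot take its place. Let $\mathcal D$ be the class of models (1) with $L=1$ in which:

- $A_0$ is $\frac12e_2e_1^T$ or $\frac12e_1e_2^T$;
- $B_1=\frac14(I-A_0)O$ for an unknown orthogonal matrix $O$;
- each innovation equals $2,-2,0$ with probabilities $\frac18,\frac18,\frac34$;
- $\mathbb E\langle v,\eta_t\rangle^8\le10^8$ for all unit vectors $v$.

The innovations have unit variance and $\kappa_j=1$, and all singular values of $B_1$ lie in $[1/6,1/3]$. Every model in $\mathcal D$ therefore satisfies the identifiability assumptions of [3].

**Theorem 3.2** *For $\mathcal D$ we have $n^*\asymp\sqrt m$. For the subclass of $\mathcal D$ with Gaussian noise of unknown covariance we have $n^*\le C$.*

Section 4 gives the upper bounds of Theorem 3.1, and Section 5 gives the remaining bounds. The lemmas are proved in the appendix.

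## 4 Cumulant estimation and causal discovery

### 4.1 Estimation of the cumulants

Divide the sample into $N$ blocks of length $3b$. Estimate each second or fourth moment by averaging over the middle third of each block and taking the median across blocks. Then substitute these estimates into the formula for the cumulant.

**Lemma 4.1** *Assume $\mathcal B_1$ and $0<\alpha\le1$. For suitable $b\asymp\alpha^{-2}$ and $N\asymp\log m$, with probability at least $3/4$ all joint fourth cumulants of $(x_{-L},\dots,x_L)$ are estimated to within $\alpha$.*

### 4.2 Estimation of $A_0$

Index coordinates by (time, variable). Identify variable $j$ with $(0,j)$, and each coordinate with its unit vector. Let $P$ contain the coordinates at times $-L,\dots,-1$, and $W$ those at times $-L,\dots,0$.

Let $T$ be the fourth cumulant of $y$, viewed as a multilinear form. Put $\psi_j(t,i)=[\Psi_t]_{ij}$, which is zero for $t<0$, and extend $\psi_j$ linearly. The $j$th structural equation gives a vector $r_j^*$ supported on $W$, with $\langle r_j^*,y\rangle=\epsilon_{j,0}$ and $\|r_j^*\|_1\le K$. By independence of the innovations,

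$$T(r_j^*,s,w,v)=\kappa_j\psi_j(s)\psi_j(w)\psi_j(v). \tag{2}$$

The algorithm uses a set $V$ of coordinates and an estimate $\hat T$ such that

$$\min_j\max_{v\in V}|\kappa_j\psi_j(v)|\ge\gamma,\qquad |\hat T-T|\le\alpha\ \text{ on }W^3\times V. \tag{3}$$

**Algorithm 1** Contemporaneous causal discovery under unknown noise

1. Start with an empty list $S$.
2. For each variable $j\notin S$, seek one vector $r$ supported on $P\cup S\cup\{j\}$, with $r(j)=1$, $\|r\|_1\le K$ and
$$|\hat T(r,s,w,v)|\le K\alpha\quad\text{for all }s\in P\cup S,\ w\in W,\ v\in V.$$
3. Accept $j$ if such an $r$ was found and, for every variable $i\notin S\cup\{j\}$, some $\lambda\in[-K,K]$ satisfies
$$|\hat T(r,e_i-\lambda e_j,w,v)|\le6K^4\alpha\quad\text{for all }w\in W,\ v\in V.$$
4. Append one accepted $j$ to $S$ and set $[\hat A_0]_{ji}=-r(i)$ for $i\ne j$. Return to step 2 until all variables are listed.
5. Output $S$ and the edges with $|[\hat A_0]_{ji}|>\beta/2$.

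Steps 2 and 3 are linear programs of polynomial size.

**Lemma 4.2** *Under $\mathcal B_1$, $\mathcal B_2$ and (3), if $\alpha<\beta\gamma/(16K^6)$, then Algorithm 1 returns a causal ordering and the graph of $A_0$.*

**Upper bounds in Theorem 3.1.** Take $\alpha=\beta\gamma/(20K^6)$, and let $\hat T$ estimate the cumulants of $x$ to within $\alpha/2$. These cumulants are those of $y$ plus those of $\eta$.

For (a), let $V$ contain the coordinates at time $0$. Since $\psi_j(0,j)=1$, we may take $\gamma=\kappa$. The noise contributes at most $\nu\le\alpha/2$.

For (b), let $V$ contain the coordinates at times $1,\dots,L$, and take $\gamma=\kappa\delta$. The noise contributes nothing, because it is independent over time.

In both cases $C(\beta\gamma)^{-2}\log m$ observations suffice by Lemmas 4.1 and 4.2. ∎

## 5 Examples

In both examples we take $u_{i,t}=\pm e^{\eta_{i,t}}$ with independent fair signs. The process $z$ then carries no more information than $x$.

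### 5.1 Weak temporal dependencies

Choose $p\le1/6$ with $p-3p^2=\kappa$, so that $p\le2\kappa$. Consider the following vectors in $\mathbb R^2$, with all entries independent:

- $J_t,J_t'$ have entries $1,-1,0$ with probabilities $p/2,p/2,1-p$;
- $G_t,g_t$ are standard Gaussian;
- $R_t$ consists of fair signs.

Put

$$A_+=\begin{pmatrix}1&0\\ \beta&1\end{pmatrix},\quad A_-=A_+^T,\quad D_+=\mathrm{diag}(1,\sqrt{1-\beta^2}),\quad D_-=\mathrm{diag}(\sqrt{1-\beta^2},1).$$

Two models with opposite contemporaneous edges are given by

$$y_t=\delta y_{t-L}+A_\pm\epsilon_t,\qquad \epsilon_t=J_t+\sqrt{1-p}\,D_\pm G_t .$$

Here $A_0=A_\pm-I$, $B_L=\delta(I-A_0)$ and $\kappa_j=\kappa$. For the two parts of Theorem 3.1 we use

$$\text{(a) }\ \eta_t=\sqrt2\,g_t,\qquad\quad\text{(b) }\ \eta_t=\sqrt2\,g_t+A_\mp J_t'+(\kappa/2)^{1/4}R_t .$$

In (b), each model's noise imitates the other model's causal mechanism. The last term has fourth cumulant $-\kappa$ in each coordinate, which leaves only the cumulants $0,\kappa\beta,\dots,\kappa\beta^4$. Thus $\mathcal B_1$–$\mathcal B_4$ hold, with $\nu=0$ in (a) and $\nu=\kappa\beta$ in (b).

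**Lemma 5.1** *The Kullback–Leibler divergence $D$ between the two laws of $(x_1,\dots,x_n)$ is at most $Cn\kappa^2\beta^2$ in (a) and at most $Cn\kappa^2\beta^2\delta^2$ in (b).*

**Lower bounds in Theorem 3.1.** Take $q=\lfloor m/2\rfloor$ independent pairs with independent uniform orientations. If $m$ is odd, add an isolated variable with the dynamics of a root and Gaussian noise.

A correct ordering determines every orientation. The posterior factorizes over pairs, so the success probability is at most $((1+\mathrm{TV})/2)^q$, where TV is the total variation distance for one pair. The Pinsker and Bretagnolle–Huber inequalities [11] give $\mathrm{TV}\le\sqrt{D/2}$ and $1-\mathrm{TV}\ge e^{-D}/2$. Success probability $3/4$ therefore requires

$$D\ge\max\{1/2,\log(q/2)\}\ge c\log m .$$

Lemma 5.1 now gives both bounds. ∎

### 5.2 Dense temporal dependencies

Let $A_+=I+\frac12e_2e_1^T$ and $A_-=A_+^T$ be the two values of $A$ in $\mathcal D$. Both have spectral norm below $1.3$. Let $\Pi$ be the projection onto the first two coordinates. Draw $O$ uniformly from $SO(m)$ and set

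$$y_t=\tfrac14Oy_{t-1}+A_\pm\epsilon_t,\qquad \eta_t=A_\mp\Pi\epsilon_t'+g_t, \tag{4}$$

where $\epsilon'$ is an independent copy of $\epsilon$ and $g_t\sim N(0,I_m)$. For every $O$, both models belong to $\mathcal D$.

As before, the noise conceals the immediate effect of the first two innovations. Their lagged effects are now strong, but lie in unknown directions.

**Lemma 5.2** *For a small enough $c$, all large $m$ and $n=\lfloor c\sqrt m\rfloor$, the two laws of $(x_1,\dots,x_n)$ in (4), averaged over $O$, have total variation distance below $1/2$.*

**Lemma 5.3** *In $\mathcal D$, the edge can be oriented with probability at least $3/4$ from $C\sqrt m$ observations. If the noise is Gaussian, $C$ observations suffice.*

Lemma 5.2 rules out success probability $3/4$ with $\lfloor c\sqrt m\rfloor$ observations, and bounded $m$ is covered by $n^*\ge1$. Together with Lemma 5.3, this proves Theorem 3.2. ∎

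## 6 Conclusion

The Gaussian noise assumption can be removed from the causal scale-mixture model, but at an unavoidable cost in data. Under $\mathcal B_1$–$\mathcal B_4$, the cost is a factor of order $\delta^{-2}$, and it is incurred in full once the fourth cumulants of the noise may reach $\kappa\beta$. In the dense family $\mathcal D$ it is a factor of order $\sqrt m$. We have not determined the behavior for $\kappa\beta/(40K^6)<\nu<\kappa\beta$, or the best dependence on $K$ and $L$.

## Appendix

### A.1 Proof of Lemma 4.1

*A variance bound.* Let $f_t$ be a product of at most four fixed linear forms in $(x_{t-L},\dots,x_{t+L})$. Suppose each form has $L^8$ norm at most $C$, and changes by at most $Ce^{-ch}$ in $L^8$ when innovations more than $h$ steps old are deleted. Under $\mathcal B_1$, coordinates have these properties by Minkowski's inequality.

By Hölder's inequality, the deletion changes $f_t$ by at most $Ce^{-ch}$ in $L^2$. It also makes $f_t$ independent of $f_s$ when $t-s>h+2L$. Hence $|\mathrm{Cov}(f_s,f_t)|\le Ce^{-c|t-s|}$, and

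$$\mathrm{Var}\Big(\frac1b\sum_{t=1}^bf_t\Big)\le\frac Cb. \tag{5}$$

Cumulants are polynomials in bounded moments. After rescaling $\alpha$, it therefore suffices to estimate the moments. Fix a monomial $f$ of degree two or four, with block averages $F_1,\dots,F_N$. Take $b=\lceil C_0\alpha^{-2}\rceil\ge2L$ with $C_0$ large.

*Independent blocks.* Obtain $x'$ from $x$ by deleting the innovations that precede the current block. The resulting averages $F_i'$ are independent, and each differs from $F_i$ by at most $Ce^{-cb}$ in $L^2$.

Call block $i$ good if $|F_i'-\mathbb Ef|\le\alpha/2$ and all entries of $x'$ used in $F_i'$ have absolute value at most $b$. By (5) and Chebyshev's inequality, a block fails to be good with probability at most $C/(b\alpha^2)+C/b\le1/8$. By Hoeffding's inequality, at least $3N/4$ blocks are good, except with probability $e^{-N/32}$.

*The deleted terms.* Let $U_s$ be the sum of the absolute contributions of $\epsilon_s$ to $x-x'$, over all entries used in $F_1,\dots,F_N$. The $U_s$ are independent. They involve at most four variables, and only lags of at least $b/2$.

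In the norm $\|\xi\|_*=\inf\{a>0:\mathbb Ee^{|\xi|/a}\le2\}$, assumption $\mathcal B_1$ thus gives $\|U_s\|_*\le\omega$ and $\sum_s\|U_s\|_*\le N\omega$, with $\omega=Ce^{-cb}$. Jensen's inequality gives $\mathbb Ee^{U_s/\omega}\le2^{\|U_s\|_*/\omega}$, so

$$\Pr\Big(\sum_sU_s>N\omega\Big)\le(2/e)^N.$$

Outside this event, at most $N/8$ blocks use an entry with $|x-x'|>8\omega$. Every other good block satisfies $|F_i-F_i'|\le Cb^3\omega\le\alpha/2$.

Thus at least $5N/8$ averages, and hence their median, are within $\alpha$ of $\mathbb Ef$. A union bound over at most $Cm^4$ monomials completes the proof. ∎

### A.2 Proof of Lemma 4.2

Suppose inductively that $S$ contains the parents of all its members. Then $\psi_l$ vanishes on $P\cup S$ for every $l\notin S$. We show that $j$ is accepted exactly when all its parents lie in $S$. Such a $j$ exists by acyclicity.

*All parents of $j$ lie in $S$.* By (2), $T(r_j^*,s,w,v)=0$ for $s\in P\cup S$, so $r_j^*$ is feasible in step 2. Let $r$ be any solution and put $d=r-r_j^*$. Then $d$ is supported on $P\cup S$, and

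$$|T(d,s,w,v)|\le2K\alpha\qquad(s\in P\cup S,\ w\in W,\ v\in V). \tag{6}$$

For $i\notin S$, write $\sum_{l\notin S}A_{il}r_l^*=e_i-h_i$. We have $A(I-A_0)=I$, and $[I-A_0]_{lk}=0$ for $l\in S$, $k\notin S$. Hence $h_i$ is supported on $P\cup S$, and $\|h_i\|_1\le K^2$.

By (2), $T(d,r_l^*,w,v)=0$ for $l\notin S$. Therefore

$$|T(d,e_i,w,v)|=|T(d,h_i,w,v)|\le2K^3\alpha\qquad(i\notin S).$$

With $\lambda=A_{ij}$, (2) also gives $T(r_j^*,e_i-\lambda e_j,w,v)=0$. The quantity in step 3 is thus at most $(1+K)(2K^3+K)\alpha\le6K^4\alpha$, and $j$ is accepted.

For the coefficients, take $l\in S$ and substitute $s=e_l$ and, by linearity, $w=r_l^*$ in (6). By (2) and (3), $|\psi_l(d)|\le2K^2\alpha/\gamma$. For $l\notin S$ we have $\psi_l(d)=0$. The time-zero part of $d$ equals $(I-A_0)^T(\psi_l(d))_l$, so its entries are at most $2K^3\alpha/\gamma<\beta/2$ in absolute value. Step 5 therefore recovers the parents of $j$.

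*Some parent of $j$ lies outside $S$.* Let $i$ be the last such parent in a true causal ordering. No other parent of $j$ descends from $i$, so $A=I+A_0A$ gives $A_{ji}=[A_0]_{ji}$. Also $A_{ij}=0$.

Suppose $j$ is accepted. Then $|T(r,e_i-\lambda e_j,w,v)|\le8K^4\alpha$ for some $\lambda$ and all $w,v$. Substitute $w=r_l^*$ with $l\notin S$, noting that $\psi_l(r)=A_{jl}$. This gives

$$|A_{jl}|\,|A_{il}-\lambda A_{jl}|\le8K^5\alpha/\gamma<\beta/(2K).$$

The choice $l=j$ yields $|\lambda|<\beta/(2K)$. Since $\beta\le|A_{ji}|\le K$, the choice $l=i$ then makes the left side at least $\beta/2$, a contradiction. ∎

### A.3 Proof of Lemma 5.1

*One innovation.* For $0\le\lambda\le1$, let $f_\pm$ be the density on $\mathbb R^4$ of

$$(A_\pm J+A_\mp J',\ \lambda A_\pm J)+N(0,I_4).$$

Each is a mixture of 81 unit Gaussians, with weights polynomial in $p$ and centers polynomial in $(\beta,\lambda)$.

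The difference $F=f_+-f_-$ vanishes when $p=0$ or $\beta=0$. It also vanishes when $\lambda=0$, by exchanging $J$ and $J'$. Hence $F$ is the integral of $\partial_p\partial_\beta\partial_\lambda F$ over $[0,p]\times[0,\beta]\times[0,\lambda]$. With $\varphi$ the standard Gaussian density, this gives

$$|F(x)|\le Cp\beta\lambda\,e^{C\|x\|}\varphi(x).$$

Since $f_-\ge(1-p)^4\varphi$,

$$\mathrm{KL}(f_+\|f_-)\le\int F^2/f_-\le C(p\beta\lambda)^2. \tag{7}$$

Without the term $A_\mp J'$, the same argument in $(p,\beta)$ gives the bound $C(p\beta)^2$.

*The time series.* Consider (b). We give each innovation its own share of the Gaussian noise by writing $\sqrt2g_t=\sum_{k\ge0}2^{-k/2}g_{t-kL,k}$, with independent standard Gaussian vectors $g_{s,k}$. Define

$$Z_{s,0}=A_\pm J_s+A_\mp J_s'+g_{s,0},\qquad Z_{s,k}=(\sqrt2\delta)^kA_\pm J_s+g_{s,k}\quad(k\ge1).$$

Then $x_t$ equals $\sum_k2^{-k/2}Z_{t-kL,k}$ plus an independent process built from $G$ and $R$. That process has the same law in both models, because $A_+D_+^2A_+^T=A_-D_-^2A_-^T$.

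The families $\{Z_{s,k}:1\le s+kL\le n\}$ are independent across $s$. By data processing, $D$ is at most the sum of their divergences.

In family $s$, an orthogonal transformation turns the terms with $k\ge1$ into $\lambda_sA_\pm J_s+N(0,I_2)$ and independent pure noise. Here $\lambda_s^2\le1$ is the sum of $(2\delta^2)^k$ over those terms. Each family is thus equivalent to $f_\pm$ with $\lambda=\lambda_s$, or to a marginal of it. Since

$$\sum_s\lambda_s^2=n\sum_{k\ge1}(2\delta^2)^k\le4n\delta^2,$$

(7) gives $D\le Cn(p\beta\delta)^2$.

In (a), the families with $s\le0$ are unchanged, and each of the other $n$ contributes at most $C(p\beta)^2$. Both claims follow from $p\le2\kappa$. ∎

### A.4 Proof of Lemma 5.2

We use two standard facts about a uniform rotation $O$.

1. If $O$ is applied to adaptively chosen vectors spanning a space $E$, then, given the results, it is uniform on a coset of $SO(E^\perp)$. This follows from invariance, by induction on the number of vectors.
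2. If $f$ is $\ell$-Lipschitz in the Frobenius norm on $SO(d)$, $d\ge3$, then $\mathbb Ee^{f-\mathbb Ef}\le e^{C\ell^2/d}$. This is Gromov–Milman concentration [7, Chapter 5].

*A common reference law.* Let $\epsilon''$ be a further independent copy of $\epsilon$, and put

$$\zeta_t=(I-\Pi)\epsilon_t+\Pi\epsilon_t'',\qquad d_t=A_\pm\epsilon_t-\zeta_t.$$

The coordinates of $\zeta_t$ are i.i.d., while $d_t\in\mathrm{span}(e_1,e_2)$ and $\|d_t\|\le7$. Define $q_{-n}=\zeta_{-n}$ and $q_t=\frac14Oq_{t-1}+\zeta_t$. For $1\le t\le n$,

$$x_t=\mu_t+\Delta_t+\rho_t+g_t,$$

where

$$\mu_t=[A_\pm\Pi\epsilon_t+A_\mp\Pi\epsilon_t']+(I-\Pi)\epsilon_t+\tfrac14Oq_{t-1},\qquad \Delta_t=\sum_{k\ge1}4^{-k}O^kd_{t-k},$$

and $\rho_t$ collects the contributions of $\zeta_s$ for $s<-n$. Symbols without subscripts denote these vectors stacked over $t=1,\dots,n$.

The bracketed sequence is independent of the rest of $\mu$ and has the same law under both signs. So $\mu+g$ has the same law under both signs. Moreover $\|\rho\|\le C4^{-n}\sqrt m$. Because $g$ is independent and standard Gaussian, deleting $\rho$ costs at most this much in total variation. It remains to delete $\Delta$.

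*Conditioning.* Let $\mathcal F$ be generated by $\epsilon,\epsilon',\epsilon''$ and $Oq_{-n},\dots,Oq_{n-1}$. Put $E=\mathrm{span}(q_{-n},\dots,q_{n-1})$, so that $\dim E\le2n$. Both $\mu$ and $(d_t)$ are $\mathcal F$-measurable.

Let $O'$ be a conditionally independent copy of $O$. The conditional $\chi^2$ divergence of $\mu+\Delta+g$ from $\mu+g$ satisfies

$$1+\chi^2=\mathbb E\big[e^{\langle\Delta(O),\Delta(O')\rangle}\mid\mathcal F\big].$$

The map $O\mapsto\Delta(O)$ has norm and Lipschitz constant at most $C\sqrt n$, since $O\mapsto O^k$ is $k$-Lipschitz. Apply facts 1 and 2, first to $O$ and then to $O'$. With $\bar\Delta=\mathbb E[\Delta\mid\mathcal F]$, the conditional Kullback–Leibler divergence is at most

$$\log(1+\chi^2)\le\|\bar\Delta\|^2+Cn^2/m. \tag{8}$$

*The conditional mean.* Fix $i\in\{1,2\}$. Put $v_k=O^ke_i$ and $E_k=E+\mathrm{span}(v_0,\dots,v_{k-1})$. Let $\Pi_k$ be the projection onto $E_k$, and set $a_k=\mathbb E\|\Pi_kv_k\|^2$. The law of $E$ is invariant under coordinate permutations, so $a_0\le2n/m$.

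Suppose $2n+k+1\le m/2$, and condition on $\mathcal F,v_0,\dots,v_k$. This determines $E_{k+1}$ and $O\Pi_kv_k$. By fact 1, the vector $v_{k+1}-O\Pi_kv_k$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $m/2$. Hence

$$\mathbb E\|\mathbb E[v_{k+1}\mid\mathcal F]\|^2\le a_k,\qquad a_{k+1}\le a_k+\frac{2(2n+k+1)}m.$$

It follows that

$$\mathbb E\|\mathbb E[O^ke_i\mid\mathcal F]\|^2\le\frac{2k(2n+k)}m\qquad(k\ge1),$$

the bound being trivial when $2n+k>m/2$. Summing with weights $4^{-k}$ by Minkowski's inequality gives $\mathbb E\|\bar\Delta_t\|^2\le Cn/m$. Thus $\mathbb E\|\bar\Delta\|^2\le Cn^2/m$.

Average (8) over $\mathcal F$ and apply Pinsker's inequality. Under either sign, the law of $x$ is within total variation distance

$$Cn/\sqrt m+C4^{-n}\sqrt m$$

of the common law of $\mu+g$. This is below $1/4$ for small $c$ and large $m$. ∎

### A.5 Proof of Lemma 5.3

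In $\mathcal D$ we have $\Psi_k=4^{-k}O^kA$, with spectral norm at most $1.3\cdot4^{-k}$. For a unit vector $v$, Hoeffding's inequality bounds the $L^8$ norm of $\langle v,\Psi_k\epsilon_t\rangle$ by $C4^{-k}$. So (5) applies to products of forms $\langle v,x_t\rangle$, uniformly in $v$ and $m$.

*Gaussian noise.* Here

$$\mathrm{cum}(x_{1,t},x_{1,t},x_{1,t},x_{2,t})=\sum_{k\ge0}\sum_j[\Psi_k]_{1j}^3[\Psi_k]_{2j}.$$

The term $k=0$ equals $1/2$ for $A_+$ and $1/8$ for $A_-$. The other terms total at most $1.3^4/255<0.02$ in absolute value. By (5), a bounded number of observations separates the two cases.

*General noise.* Consider the vector

$$\theta=\mathrm{cum}(x_{1,t},x_{1,t},x_{2,t},x_{t+1})=\sum_{k\ge0}\sum_j[\Psi_k]_{1j}^2[\Psi_k]_{2j}\,\Psi_{k+1}e_j.$$

The term $k=0$ has norm $\sqrt5/16$ for $A_+$ and $\sqrt5/32$ for $A_-$. The other terms have total norm below $0.003$. It therefore suffices to estimate $\|\theta\|^2$ to a small constant accuracy.

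Let $\theta_1,\theta_2,\theta_3$ be $\mathbb E[hx_{t+1}]$ for $h=x_{1,t}^2x_{2,t}$, $x_{2,t}$ and $x_{1,t}$ respectively. These vectors have bounded norm, and

$$\theta=\theta_1-\mathbb E[x_{1,t}^2]\,\theta_2-2\,\mathbb E[x_{1,t}x_{2,t}]\,\theta_3.$$

The two scalar moments are handled by (5). Estimate $\langle\theta_a,\theta_b\rangle$ by $\langle\hat\theta_a,\hat\theta_b'\rangle$, where the averages use the first and last thirds of the sample. By (5), their covariance matrices have spectral norm at most $C/n$.

Take $n\ge\sqrt m$, and delete from $\hat\theta_b'$ the innovations before time $n/2$. This changes it by at most $C\sqrt m\,e^{-cn}$ in $L^2$, preserves the covariance bound, and makes it independent of $\hat\theta_a$.

The inner product of independent vectors with means $a,a'$ and covariances $\Gamma,\Gamma'$ has variance

$$\mathrm{tr}(\Gamma\Gamma')+a^T\Gamma'a+a'^T\Gamma a',$$

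which here is at most $C(m/n^2+1/n)$. The expected absolute error of our estimate is thus at most

$$C\big(\sqrt m/n+n^{-1/2}+n^2e^{-cn}\big).$$

Taking $n$ to be a large constant multiple of $\sqrt m$ and applying Markov's inequality completes the proof. ∎
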